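# Second-order cone design of bioreactor networks with variable flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the steady state production of a network of stirred tanks over the number of tanks, their volumes, the routing of the feeds, and all flows between tanks. Total volume and feed are limited, pipes are free, and all tanks have the same kinetics. Consider any number of reactions with concave rates and no futile cycles, with the growth constraints relaxed to inequalities. We prove that one explicit convex program comes within a factor $1-\epsilon$ of every network. Its size is polynomial in $1/\epsilon$, the numbers of species, reactions and feeds, and the logarithm of a ratio of scales. It is a second-order cone program for Contois growth and for Monod growth with constant biomass. The relaxation loses nothing when the reactions are noncompetitive. A second cone program handles Monod growth on one substrate with variable biomass and mortality to any accuracy, provided that some chemostat avoids washout. In a multi-period model with concave rates, variable volumes, and at least as many tanks as periods, the flows can be convexified exactly. With two types of tank, there is no fully polynomial approximation scheme for the steady state problem unless P = NP.

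## 1. Introduction

A gradostat is a set of stirred bioreactors coupled by flows and diffusion. Two kinds of nonconvexity make it hard to optimize. One comes from microbial growth. The other comes from transport, because each mass flow is the product of a flow rate and a concentration.

Taylor and Rapaport [1] addressed the first. They relaxed the growth equation to an inequality, and showed that this is a second-order cone (SOC) constraint for Contois growth and for Monod growth with constant biomass. With Dochain [2], they extended the approach to several reactions. In these papers the flows are constant or binary. Continuous flows and mortality are left open, and Monod growth with variable biomass is convexified only by envelopes that carry no guarantee.

We show that the second nonconvexity can be removed when the designer is free to choose the network. It is enough to consider tanks in a line with prescribed residence times, letting the volumes and flows vary together. The mass balances are then linear. Our contributions are as follows. Except in the last, all tanks have the same kinetics.

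- In Section 3, we treat any number of reactions with concave rates and no futile cycles. Theorem 1 gives a line of $N$ tanks, fixed in advance, that matches the conversion of every reaction in every relaxed network up to a relative error $O(N^{-1/2}\log N)$. The constant grows as the square root of the number of species, reactions and feeds. Theorem 2 removes the relaxation for noncompetitive reactions.
- In Section 4, we give SOC representations. Theorem 3 covers Monod growth on one substrate with variable biomass and mortality, which is not concave. An SOC program (SOCP) of size $O(N)$ bounds all networks from above. If washout can be avoided, its solution yields a physical design within $O(N^{-1/2})$ of the bound.
- In Section 5.1, we consider concave rates and multiple time periods, with variable volumes and at least as many tanks as periods. Theorem 4 gives an exact convex reformulation of the relaxed problem.
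- In Section 5.2, we allow two types of tank. Theorem 5 shows that accurate approximation is then NP-hard, even for first-order reactions.

We now describe related work. Optimal configurations for one reaction go back to Bischoff [3]. Two interconnected tanks are optimized in [4], and two tanks in series with mortality are studied in [5]. For several reactions, attainable region theory describes the reactors that form the boundary of the set of reachable compositions [6, 7]. The IDEAS method [8] treats general kinetics through linear programs on a grid of compositions, whose size is exponential in the number of independent reactions. A few tanks suffice if perfect separation is allowed [9], but a gradostat has no separators. The sewer controller of [10] combines the relaxation of [1] with an approximation of the mass flows.

Our starting point is Zwietering's maximum mixedness reactor [11], which pools fluid that has the same remaining time in the system. For one reaction with a concave rate, it is optimal among reactors with a given residence time distribution [12]. Balakrishna and Biegler [13] optimize over residence time distributions, obtaining a linear program for segregated flow and nonconvex problems when there is mixing. Lemma 2 below is Zwietering's construction applied to the relaxation of [1, 2]. What we add is the joint convexity of the resulting design problem, and finite versions of it with errors that are uniform over all networks. We know of no earlier convex program of polynomial size with such a guarantee for several nonlinear reactions.

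Section 2 states the problem, Sections 3 to 5 contain the results, and Section 6 gives examples.

## 2. Setup

### 2.1. Definitions

There are $m$ species, $p$ reactions, and $f$ feeds, and we set $\kappa=m+p+f$. The stoichiometric matrix is $Y\in\mathbb R^{m\times p}$, and the kinetics are a continuous map $r:\mathbb R^m_+\to\mathbb R^p_+$. The columns of $C\in\mathbb R_+^{m\times f}$ are the compositions of the feeds. Their available flow rates are $\bar u>0$, and $\bar Q=\mathbf 1^\top\bar u$. Vector inequalities hold componentwise.

A network has $n$ tanks. Tank $i$ has volume $V_i>0$, composition $c^i$, feed flows $U_i\in\mathbb R^f_+$, inflow $Q^{\rm in}_i=\mathbf 1^\top U_i$, and outflow $Q_i^{\rm out}\ge0$. Let $V=\operatorname{diag}[V_i]$. The flow from $i$ to $j$ is $Q_{ij}\ge 0$, and diffusion is counted as a pair of opposite flows. Define the matrix $A$ by
$$A_{ij}=-Q_{ji}\quad(i\ne j),\qquad A_{ii}=Q_i^{\rm out}+\sum_{j\neq i}Q_{ij}.$$
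Then $\mathbf 1^\top A=Q^{{\rm out}\top}$, and conservation of water is $A\mathbf 1=Q^{\rm in}$.

All networks are assumed outflow connected, meaning that every tank has a path to an outlet. Hence $A$ is a nonsingular $M$-matrix [14]. In particular, $(a+hA)^{-1}\ge0$ for all $h>0$ and diagonal $a\ge0$. Also, $\exp(-\lambda V^{-1}A)$ is nonnegative for $\lambda\geq0$ and tends to zero as $\lambda\to\infty$.

### 2.2. Problem statement

Let $\omega\in\mathbb R^p_+$ be the biogas yields of the reactions, and let $\bar V>0$ be the available volume. The design problem is
$$
\begin{aligned}
\mathcal P:\quad\sup\quad&\omega^\top\textstyle\sum_iV_iT_i\\
\text{such that}\quad&T_i=r(c^i),\quad c^i\ge0,\\
&\textstyle\sum_jA_{ij}c^j=CU_i+V_iYT_i,\quad A\mathbf 1=Q^{\rm in},\\
&\textstyle\sum_iU_i\le\bar u,\quad\sum_iV_i\le\bar V .
\end{aligned}
$$
The number of tanks, the volumes, and all flows are variables. Thus any pattern of recirculation, bypass, and diffusion is allowed. Following [1, 2], $\mathcal P_{\rm R}$ denotes the relaxation in which $0\le T_i\le r(c^i)$. We write $\operatorname{val}(\cdot)$ for optimal values.

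### 2.3. Streams

We describe a stream by the feed flows $u$ that it contains and the conversions $\xi$ that have taken place in it. The set of streams is the polyhedral cone
$$\mathcal K=\{z=(u,\xi):u\ge0,\ \xi\ge0,\ Cu+Y\xi\ge0\}.$$
The flow rate of $z$ is $q(z)=\mathbf 1^\top u$. If this is positive, the composition is $c(z)=(Cu+Y\xi)/q(z)$. Let $\mathcal D=\{z\in\mathcal K:q(z)=1\}$.

Given a feasible point of $\mathcal P_{\rm R}$, define $z^1,\dots,z^n$ by
$$\sum_jA_{ij}z^j=(U_i,V_iT_i).\tag{1}$$
Because $A$ is invertible, the water and mass balances give $q(z^i)=1$ and $c(z^i)=c^i$. Because $A^{-1}\ge0$, we have $z^i\in\mathcal D$.

**Assumption 1.** (i) There are no futile cycles: $\xi\ge0$ and $Y\xi\ge0$ imply $\xi=0$. (ii) On the set $c(\mathcal D)$, each $r_k$ is concave and not identically zero.

By (i), $\mathcal D$ is compact and the only stream with no flow is $z=0$. Define
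$$R(z)=q(z)\,r(c(z)),\qquad R(0)=0.$$
This is a perspective function, so it is concave [15]. It is also nonnegative and positively homogeneous. Therefore
$$R(z+z')\ge R(z)+R(z')\ge R(z),\qquad z,z'\in\mathcal K.\tag{2}$$

**Lemma 1.** Under Assumption 1, there is a stream $z^\circ\in\mathcal D$, computable by linear programming, such that $R(z^\circ)>0$ and $\kappa q(z)z^\circ-z\in\mathcal K$ for all $z\in\mathcal K$.

*Proof.* $\mathcal K$ is defined by the nonnegativity of $\kappa$ linear forms. Maximize each over $\mathcal D$, and let $z^\circ$ be the average of the maximizers. Each form is at least as large at $\kappa z^\circ$ as at any $z\in\mathcal D$, which gives the second claim. By (2), $\kappa R(z^\circ)\ge R(z)$ on $\mathcal D$, which gives the first. ∎

Let $h^\circ=\max_k\xi_k^\circ/R_k(z^\circ)$. A single relaxed tank with residence time at least $h^\circ$ can produce $z^\circ$. The scales of the problem enter our bounds through
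$$\Gamma=\max\left\{\frac{\bar Q}{\min_j\bar u_j},\ \frac{h^\circ\bar Q}{\bar V}\right\}\ge1.\tag{3}$$

## 3. Convexification of the flows

### 3.1. A line that approximates every network

A *line* consists of tanks $N,N-1,\dots,1$. Each may receive feed and sends its whole effluent to the next, and tank 1 is the outlet. Fix residence times $h_1,\dots,h_N>0$, and let $z_l=(u_l,\xi_l)$ be the stream leaving tank $l$. Consider
$$
\begin{aligned}
\mathcal L_N:\quad\max\quad&\omega^\top\xi_1\\
\text{such that}\quad&z_l\in\mathcal K,\quad z_l\ge z_{l+1},\quad \xi_l-\xi_{l+1}\le h_lR(z_l),\qquad l=1,\dots,N,\\
&z_{N+1}=0,\quad u_1\le\bar u,\quad\textstyle\sum_lh_lq(z_l)\le\bar V.
\end{aligned}
$$
This is a convex program. Each of its feasible points is a feasible network for $\mathcal P_{\rm R}$, with $V_l=h_lq(z_l)$, $U_l=u_l-u_{l+1}$, and $V_lT_l=\xi_l-\xi_{l+1}$. Tanks with no flow are omitted.

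We first show that any network can be rearranged into a continuous line.

**Lemma 2.** Under Assumption 1, for each feasible point of $\mathcal P_{\rm R}$ there is a smooth curve $z=(u,\xi):[0,\infty)\to\mathcal K$ with
$$z(0)=\sum_i(U_i,V_iT_i),\qquad z'\le0,\qquad-\xi'\le R(z),\qquad\int_0^\infty q(z(\lambda))\,d\lambda=\sum_iV_i .$$

*Proof.* Let $w(\lambda)^\top=\mathbf 1^\top\exp(-\lambda AV^{-1})$. The entry $w_i(\lambda)$ is the fraction of the fluid in tank $i$ that will stay in the network for longer than $\lambda$. Let
$$\pi^\top=w^\top A=Q^{{\rm out}\top}\exp(-\lambda V^{-1}A)\ge0,$$
and note that $-w_i'=\pi_i/V_i$. Using (1), set
$$z(\lambda)=\sum_i\pi_i(\lambda)z^i=\sum_iw_i(\lambda)(U_i,V_iT_i).$$
The first expression shows that $z(\lambda)\in\mathcal K$. The second gives $z(0)$ and $z'\le0$. By (2),
$$-\xi'=\sum_i\pi_iT_i\le\sum_i\pi_iR(z^i)\le R(z).$$
Finally, $q(z)=\sum_i\pi_i$ and $\int_0^\infty\pi_i\,d\lambda=V_i$. ∎

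Two obstacles remain. The curve has infinite length, and its remote part cannot be discarded because it may inoculate everything downstream. Also, growth can amplify discretization errors exponentially. We replace the remote part with the stream of Lemma 1, and we discretize by averaging along a random walk, which keeps every growth constraint exactly feasible.

For $N\ge3$, define
$$\eta=\frac{\ln\Gamma+2\kappa\ln N}{N},\qquad\epsilon=\sqrt{2\eta\ln N},\qquad t_l=\frac{\epsilon\bar V}{\bar Q}e^{\eta l},\qquad h_l=t_l-t_{l-1}.\tag{4}$$

**Theorem 1.** Suppose that Assumption 1 holds, the residence times are given by (4), and $\epsilon\le1/5$. For each feasible point of $\mathcal P_{\rm R}$, with any number of tanks, there is a feasible point of $\mathcal L_N$ with
$$\xi_1\ge(1-5\epsilon)\sum_iV_iT_i .$$
In particular, $(1-5\epsilon)\operatorname{val}(\mathcal P_{\rm R})\le\operatorname{val}(\mathcal L_N)\le\operatorname{val}(\mathcal P_{\rm R})$.

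*Proof.* Take $z(\lambda)$ from Lemma 2 and write $q(\lambda)=q(z(\lambda))$, which is nonincreasing. Since $\kappa\ge3$, (4) implies $6/N\le\eta\le\epsilon/10$ and $2/\epsilon\le\sqrt N$. Define the nondecreasing sequence
$$b_l=\max\{0,(1-\epsilon)t_{l-1}-t_0\},\qquad l\ge1.$$

*Step 1: where to cut the curve.* Let $N_0=\lceil\eta^{-1}\ln(2\Gamma/(\epsilon\eta))\rceil$. Then $b_l>0$ for $l\ge N_0$, and $\eta N_0\le\ln\Gamma+2\ln N$. We therefore have
$$t_{N_0}\ge\frac{2\Gamma\bar V}{\eta\bar Q},\qquad\eta(N-N_0)\ge\kappa\ln N\ge2\kappa\ln\frac2\epsilon.\tag{5}$$
Let $W_l=\epsilon\bar V+\int_{b_l}^\infty q(\lambda)\,d\lambda$, so that $\epsilon\bar V\le W_l\le(1+\epsilon)\bar V$. We claim that some $L$ with $N_0<L\le N$ satisfies
$$\kappa(b_L+t_0)q(b_L)\le W_L.\tag{6}$$
If not, then for all $l$ in this range,
$$W_{l-1}-W_l\ge(b_l-b_{l-1})q(b_l)=(1-e^{-\eta})(b_l+t_0)q(b_l)\ge\frac{1-e^{-\eta}}{\kappa}W_l .$$
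Since $\eta\le1/50$, this gives $W_{l-1}\ge e^{\eta/(2\kappa)}W_l$. By (5), $W_{N_0}\ge(2/\epsilon)W_N\ge2\bar V$, a contradiction.

Set $H=b_L$ and $\sigma=\kappa q(H)$. From (3), (5), and (6),
$$h_L\ge\eta t_{N_0}\ge h^\circ,\qquad\sigma\le\frac{(1+\epsilon)\bar V}{(1-\epsilon)t_{N_0}}\le\epsilon\min_j\bar u_j.\tag{7}$$
By Lemma 1, $\zeta=\sigma z^\circ-z(H)$ belongs to $\mathcal K$.

*Step 2: the line.* Let $E_1,\dots,E_{L-1}$ be independent exponential random variables with mean one. Define
$$\Lambda_L=H,\qquad\Lambda_l=\max\{b_l,\Lambda_{l+1}-h_lE_l\},\quad l=L-1,\dots,1.$$
This is a form of Lindley's recursion [16], and $b_l\le\Lambda_l\le\Lambda_{l+1}$. Set
$$z_l=\mathbb E\,z(\Lambda_l)+\zeta\quad(l\le L),\qquad z_l=0\quad(l>L).$$
Then $z_l\in\mathcal K$ and $z_l\ge z_{l+1}$. Because $z_L=\sigma z^\circ$ and $h_L\ge h^\circ$, the growth constraint holds in tank $L$.

Let $l<L$, and condition on $\Lambda_{l+1}=a$. For $b_l<\lambda<a$, the probability that $\Lambda_l\le\lambda$ is $e^{-(a-\lambda)/h_l}$. This is $h_l$ times the density of $\Lambda_l$ at $\lambda$. Under this conditioning,
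$$\mathbb E\,\xi(\Lambda_l)-\xi(a)=\int_{b_l}^a-\xi'(\lambda)\,e^{-(a-\lambda)/h_l}\,d\lambda\le h_l\,\mathbb E\,R(z(\Lambda_l)).$$
Averaging over $a$, and using Jensen's inequality and (2), we obtain
$$\xi_l-\xi_{l+1}\le h_lR(\mathbb E\,z(\Lambda_l))\le h_lR(z_l).$$

*Step 3: conversion.* Unrolling the recursion gives
$$\Lambda_1=\max_{1\le l\le L}\Big(b_l-\sum_{i<l}h_iE_i\Big),$$
where the first term is $b_1=0$. If $b_l>0$, it lies $\epsilon t_{l-1}$ below the mean of $\sum_{i<l}h_iE_i$. For $s\ge0$ we have $\mathbb Ee^{-s(E_i-1)}=e^s/(1+s)\le e^{s^2/2}$. Summing a geometric series gives
$$\sum_{i<l}h_i^2\le\tanh(\eta/2)\,t_{l-1}^2\le\eta\, t_{l-1}^2/2.$$
By Chernoff's bound, each term of the maximum is positive with probability at most $e^{-\epsilon^2/\eta}=N^{-2}$. Thus $\Lambda_1=0$ with probability at least $1-1/N\ge1-\epsilon$. It follows that $\xi_1\ge(1-\epsilon)\xi(0)$.

*Step 4: feed and volume.* By (7), $u_1\le u(0)+\sigma u^\circ\le(1+\epsilon)\bar u$.

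Let $g=e^\eta/(1-\epsilon)$. If $b_l\le\lambda$, then $t_l\le g(\lambda+t_0)$. Hence $\sum_{l:\,b_l\le\lambda}h_l\le g(\lambda+t_0)$. For $l\le L$ we also have
$$q(z_l)\le q(b_l)-q(H)+\sigma=\sigma+\int_{b_l}^H-q'(\lambda)\,d\lambda .$$
Summing, integrating by parts, and using (6),
$$
\begin{aligned}
\sum_lh_lq(z_l)&\le g\Big[(H+t_0)\sigma-\int_0^H(\lambda+t_0)q'(\lambda)\,d\lambda\Big]\\
&\le g\Big[W_L+t_0q(0)+\int_0^Hq(\lambda)\,d\lambda\Big]\le g(1+2\epsilon)\bar V .
\end{aligned}
$$
Dividing every $z_l$ by $g(1+2\epsilon)$ gives a feasible point of $\mathcal L_N$. Its conversion is at least $\xi(0)$ times
$$\frac{(1-\epsilon)^2e^{-\eta}}{1+2\epsilon}\ge1-5\epsilon.\qquad∎$$

We make two comments. First, let $D=\kappa+\ln\Gamma$. A relative error $\varepsilon$ requires only
$$N=O\big(\varepsilon^{-2}D\ln^2(D/\varepsilon)\big)$$
tanks. No Lipschitz constant appears, and the kinetics enter only through $\ln\Gamma$.

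Second, the residence times do not depend on $\omega$, and the guarantee holds for all reactions at once. The constraints of $\mathcal L_N$ therefore approximate the whole Pareto frontier of attainable conversions.

### 3.2. Exactness of the growth relaxation

If each rate can be turned down in each tank, for example by dosing less enzyme, then $\mathcal P_{\rm R}$ is the physical problem. Otherwise we use the following condition.

**Definition 1.** The reactions are *noncompetitive* if each $r_k$ is nondecreasing on $\mathbb R^m_+$ and, whenever $Y_{sk}<0$, the rate $r_k$ vanishes at $c_s=0$ and no other rate depends on $c_s$.

Such systems are monotone in the conversions, a property exploited in [17].

**Lemma 3.** Suppose that Assumption 1 holds and the reactions are noncompetitive. Let $h>0$, and let $(u^-,\xi^-)$, $(u^-,\hat\xi^-)$, and $(u,\xi)$ be streams with
$$u\ge u^-,\qquad\hat\xi^-\ge\xi^-,\qquad\xi-\xi^-\le hR(u,\xi).$$
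Then there is a stream $(u,\hat\xi)$ with $\hat\xi\ge\xi$ and $\hat\xi-\hat\xi^-=hR(u,\hat\xi)$.

*Proof.* We may assume that $q=\mathbf 1^\top u>0$. Let $\Pi$ be the projection onto a box $[0,\bar c]^m$ that contains $c(\mathcal D)$, and let
$$\Phi(y)=\hat\xi^-+hq\,r\big(\Pi((Cu+Yy)/q)\big).$$
This map is continuous and bounded, and $\Phi(\xi)\ge\xi$. By Definition 1, $\Phi_k$ is nondecreasing in $y_j$ for $j\ne k$.

Brouwer's theorem gives a solution of $\hat\xi=\max\{\xi,\Phi(\hat\xi)\}$. If $\hat\xi_k=\xi_k$, then $\Phi_k(\hat\xi)\ge\Phi_k(\xi)\ge\xi_k$. Hence $\hat\xi=\Phi(\hat\xi)$.

Suppose that $(Cu+Y\hat\xi)_s<0$ for some species $s$. Then every reaction that consumes $s$ has zero rate in $\Phi(\hat\xi)$. This gives $(Cu+Y\hat\xi)_s\ge(Cu^-+Y\hat\xi^-)_s\ge0$, a contradiction. Thus $(u,\hat\xi)\in\mathcal K$ and the projection is inactive. ∎

**Theorem 2.** Suppose that Assumption 1 holds and the reactions are noncompetitive. The line given by any feasible point of $\mathcal L_N$ has an unrelaxed steady state with conversion at least $\xi_1$. Consequently $\operatorname{val}(\mathcal P)=\operatorname{val}(\mathcal P_{\rm R})$, and in the setting of Theorem 1 an optimal solution of $\mathcal L_N$ gives a design within a factor $1-5\epsilon$ of $\operatorname{val}(\mathcal P)$.

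*Proof.* Apply Lemma 3 to tanks $N,\dots,1$ in turn. The feeds and volumes do not change, so $\operatorname{val}(\mathcal L_N)\le\operatorname{val}(\mathcal P)\le\operatorname{val}(\mathcal P_{\rm R})$. Now apply Theorem 1 and let $N\to\infty$. ∎

## 4. SOC representations

### 4.1. Contois growth, and Monod growth with constant biomass

For $s,x,t\ge0$ and $K>0$, the inequality $t\le sx/(Kx+s)$ is equivalent to the hyperbolic constraint
$$Kt^2\le(s-Kt)(x-t),\qquad s\ge Kt,\quad x\ge t.\tag{8}$$
This is a form of Theorem 2 of [1].

Let $s$ and $x$ be the substrate and biomass entries of $Cu+Y\xi$, which are linear in $z$. For Contois growth, $R_k(z)=\mu^{\max}sx/(Kx+s)$. For Monod growth with constant biomass $X^{\rm c}$, $R_k(z)=\mu^{\max}X^{\rm c}sq/(Kq+s)$, so the flow rate takes the place of the biomass.

With any mixture of these rates and first-order rates, $\mathcal L_N$ is an SOCP with at most $pN$ cones of the form (8).

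### 4.2. Monod growth with variable biomass and mortality

Now consider one substrate and one biomass, in units for which the yield is one. The growth rate $\mu$ is continuous, concave, and nondecreasing, with $\mu(0)=0$ and $\mu>0$ elsewhere. The Monod and Teissier rates are examples. Biomass dies at rate $k_{\rm d}\ge0$. With feed concentrations $S^{\rm in},X^{\rm in}\in\mathbb R^f_+$, the balances are
$$
\begin{aligned}
\textstyle\sum_jA_{ij}S^j&=S^{{\rm in}\top}U_i-V_i\mu(S^i)X^i,\\
\textstyle\sum_jA_{ij}X^j&=X^{{\rm in}\top}U_i+V_i(\mu(S^i)-k_{\rm d})X^i.
\end{aligned}
$$
Let $\mathcal P_{\rm M}$ be $\mathcal P$ for this model, with objective $\sum_iV_i\mu(S^i)X^i$.

Section 3 does not apply, because $\mu(S)X$ is not concave and death cannot be turned down. We recover convexity by measuring the fluid's remaining stay in births and deaths rather than in time. Let
$$\nu=\mu+k_{\rm d},\qquad\phi=\mu/\nu,$$
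with $\phi\equiv1$ if $k_{\rm d}=0$. The fraction of these events that are births is $\phi(S)$, which is concave. The volume needed per unit rate of events is $1/(\nu(S)X)$, which is log-convex and hence convex.

A stream is now $z=(u,\xi,\delta)$, where $\xi$ counts growth and $\delta$ counts death. Its substrate and biomass flows are
$$s=S^{{\rm in}\top}u-\xi,\qquad x=X^{{\rm in}\top}u+\xi-\delta .$$
For a stream $z_l$, write $q_l=q(z_l)$, $S_l=s_l/q_l$, and $X_l=x_l/q_l$. Let $Z=\max_j(S_j^{\rm in}+X_j^{\rm in})$ and $h=Z/\sqrt N$. With $G_l=\xi_{l-1}-\xi_l$ and $D_l=\delta_{l-1}-\delta_l$, define
$$
\begin{aligned}
\mathcal M_N:\quad\max\quad&\xi_0\\
\text{such that}\quad&z_0\ge z_1\ge\dots\ge z_N,\quad z_l\in\mathcal K,\quad u_0\le\bar u,\quad v\ge0,\quad\textstyle\sum_lv_l\le\bar V,\\
&G_l+D_l=hq_l,\quad G_l\le hq_l\phi(S_l),\quad hq_l\le v_l\nu(S_l)X_l,\qquad l=1,\dots,N.
\end{aligned}
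$$
When $q_l=0$, the last line means $G_l=D_l=0$.

This program is convex. The bound on $G_l$ is a perspective, and the last constraint holds exactly when there are $g,\alpha,\beta\ge0$ with
$$g\le q_l\nu(s_l/q_l),\qquad\alpha^2\le v_lg,\qquad\beta^2\le x_lq_l,\qquad\sqrt h\,q_l^2\le\alpha\beta .$$
If $\mu$ is a Monod function, then $\phi$ is a Monod function or a constant. In this case $\mathcal M_N$ is an SOCP by (8).

**Assumption 2.** A single chemostat, with some blend of the feeds and some residence time $h^\circ$, has a steady state with $S^\circ>0$ and $X^\circ>0$.

Define $\Gamma$ by (3) with this $h^\circ$, and let $\gamma=\min\{S^\circ,X^\circ\}/Z$. Note that $\gamma\le1/2$, because $S^\circ+X^\circ\le Z$.

**Theorem 3.** For every $N\ge1$, $\operatorname{val}(\mathcal P_{\rm M})\le\operatorname{val}(\mathcal M_N)$. Under Assumption 2, an optimal solution of $\mathcal M_N$ gives, by explicit formulas, a feasible point of $\mathcal P_{\rm M}$ with objective at least
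$$\operatorname{val}(\mathcal M_N)-\frac{50\,\Gamma Z\bar Q}{\gamma^2\sqrt N}.$$
It consists of a line of at most $N$ tanks and one chemostat whose effluent is distributed along the line.

*Proof. Step 1: the upper bound.* Take a feasible network, with streams $z^i$ given by (1). Let $a=\operatorname{diag}[V_i\nu(S^i)X^i]$, and define
$$w_0=\mathbf 1,\qquad w_l^\top(a+hA)=w_{l-1}^\top a,\qquad\pi_l^\top=w_l^\top A,\qquad\rho_l=w_{l-1}-w_l.$$
Then $w_l\ge0$ and $\pi_0=Q^{\rm out}\geq0$. For $l\ge1$,
$$\rho_l^\top(a+hA)=h\pi_{l-1}^\top,\qquad h\pi_l=a\rho_l.$$
By induction, $\rho_l\ge0$ and $\pi_l\ge0$. Set
$$z_l=\sum_i\pi_{li}z^i=\sum_iw_{li}\big(U_i,\ V_i\mu(S^i)X^i,\ k_{\rm d}V_iX^i\big),\qquad v_l=\sum_i\rho_{li}V_i .$$
The first line of constraints of $\mathcal M_N$ holds, and $G_l+D_l=\sum_i\rho_{li}a_{ii}=hq_l$. For $l\geq1$, $\pi_{li}=0$ whenever $a_{ii}=0$. If $q_l>0$, Jensen's inequality gives
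$$G_l=h\sum_i\pi_{li}\phi(S^i)\le hq_l\phi(S_l),\qquad v_l\ge\sum_{i:\,a_{ii}>0}\frac{h\pi_{li}}{\nu(S^i)X^i}\ge\frac{hq_l}{\nu(S_l)X_l}.$$
The network's objective is $\xi_0$, which proves the bound.

*Step 2: estimates for $\mathcal M_N$.* Now take any feasible point of $\mathcal M_N$. Its constraints imply
$$k_{\rm d}G_l\le\mu(S_l)D_l,\qquad G_l\le v_l\mu(S_l)X_l.\tag{9}$$
Since $z_l\in\mathcal K$, we have $s_l\le Zq_l$, $\xi_l\le Zq_l$, and $\delta_l\le X^{{\rm in}\top}u_l+\xi_l\le Zq_l$. Hence $h\sum_{i>l}q_i\le\xi_l+\delta_l\le2Zq_l$, and
$$\frac1N\sum_{i\ge l}\xi_i\le\frac ZN\Big(1+\frac{2Z}h\Big)q_l\le3hq_l.\tag{10}$$

*Step 3: the design.* Let
$$\epsilon=\frac{12}{\gamma\sqrt N},\qquad\theta=1-\frac{2\epsilon}\gamma,\qquad\theta_l=\theta\Big(1-\frac lN\Big),$$
so that $\epsilon\gamma Z=12h$. If $\theta\le0$, the claim is trivial because $\xi_0\le Z\bar Q$. We therefore assume $\theta>0$, which implies $\epsilon<1$.

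For $1\le l\le N$, supply tanks $l,\dots,N$ with total feed $u_l$ and with total flow $\epsilon q_l$ from the chemostat of Assumption 2. We require tank $l$ to convert exactly $\theta_lG_l$. Indices with $q_l=0$ are dropped. Define the concentrations, death flows, and volumes by
$$
\begin{aligned}
(1+\epsilon)q_l\hat S_l&=S^{{\rm in}\top}u_l+\epsilon q_lS^\circ-\sum_{i\ge l}\theta_iG_i,&\hat D_l&=\frac{k_{\rm d}\theta_lG_l}{\mu(\hat S_l)},\\
(1+\epsilon)q_l\hat X_l&=X^{{\rm in}\top}u_l+\epsilon q_lX^\circ+\sum_{i\ge l}(\theta_iG_i-\hat D_i),\qquad&\hat V_l&=\frac{\theta_lG_l}{\mu(\hat S_l)\hat X_l}.
\end{aligned}
$$
If all $\hat S_l$ and $\hat X_l$ are positive, this is an exact steady state, because $\hat D_l=k_{\rm d}\hat V_l\hat X_l$. A tank of zero volume is a pipe junction and can be removed.

*Step 4: substrate.* We have $\sum_{i\ge l}\theta_iG_i\le\theta\xi_l+hq_l$ and $\epsilon S^\circ\ge12h$. Therefore
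$$(1+\epsilon)q_l\hat S_l>s_l+(2\epsilon/\gamma)\,\xi_l .$$
Thus $\hat S_l>0$ and, by concavity, $\mu(\hat S_l)\ge\mu(S_l)/(1+\epsilon)$.

Call $l$ *early* if $\xi_l<\gamma Zq_l/2$. If $l$ is not early, the same inequality gives $\hat S_l\ge S_l$. By (9), $\hat D_l\le\theta_lD_l$ if $l$ is not early, and $\hat D_l\le\theta_lD_l+\epsilon D_l$ if it is.

*Step 5: biomass.* Fix $l$. If there is an early index at least $l$, let $j$ be the smallest one. Then
$$\sum_{i\ge l,\ i\text{ early}}D_i\le\delta_j+hq_j\le X^{{\rm in}\top}u_l+(\gamma Z/2+h)q_l .$$
The outer inequality is trivial if there is none.

Let $y_l=\xi_l-\delta_l$. Summation by parts, with $\theta_N=0$ and (10), gives
$$\sum_{i\ge l}\theta_i(G_i-D_i)=\theta_ly_{l-1}-\frac\theta N\sum_{i=l}^{N-1}y_i\ge\theta_ly_l-4hq_l .$$
Combining these bounds, and using $\theta_l\le1-\epsilon$,
$$(1+\epsilon)q_l\hat X_l\ge(1-\epsilon)X^{{\rm in}\top}u_l+\theta_ly_l+(12-6-\epsilon-4)hq_l\ge\theta_lx_l+hq_l .$$
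Thus $\hat X_l>0$ and $\hat X_l\ge\theta_lX_l/(1+\epsilon)$. By (9), $\hat V_l\le(1+\epsilon)^2v_l$.

*Step 6: totals.* By (10), the line converts
$$\sum_l\theta_lG_l=\theta_1\xi_0-\frac\theta N\sum_{i=1}^{N-1}\xi_i\ge\xi_0-\Big(\frac{24}{\gamma^2}+4\Big)\frac{Z\bar Q}{\sqrt N}.$$
The chemostat has flow at most $\epsilon\bar Q$, so it uses at most $\epsilon\Gamma\bar u$ of feed and $\epsilon\Gamma\bar V$ of volume. Dividing all flows and volumes by $1+4\epsilon\Gamma$ makes the design feasible. This lowers the bound above by at most $4\epsilon\Gamma Z\bar Q$. The claim follows from
$$\frac{24}{\gamma^2}+4+\frac{48\Gamma}\gamma\le\frac{50\Gamma}{\gamma^2}.\qquad∎$$

## 5. Extensions

### 5.1. Multiple time periods

We return to Assumption 1, and consider $\tau$ periods of length $\Delta$. There are $n$ tanks whose filled volumes can vary. Let $z^i(t)\in\mathcal K$ be the contents of tank $i$ at the end of period $t$, so that its volume is $q(z^i(t))$.

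At the start of period $t$, a fraction $P_{ji}(t)\ge0$ of tank $j$ is moved to tank $i$. We require $\sum_iP_{ji}(t)\le1$, and the remainder is discharged. Feed $U_i(t)\ge0$ is then added, and the reactions take one implicit Euler step. The relaxed model is
$$z^i(t)=\sum_jP_{ji}(t)z^j(t-1)+(U_i(t),\Theta_i(t)),\qquad0\le\Theta_i(t)\le\Delta R(z^i(t)),\tag{11}$$
with $z^i(0)=0$. Initial contents can be entered as feeds in the first period. The $P_{ji}(t)$ are variables, so (11) is bilinear.

The *totals* of a solution are the sequences $\sum_iU_i(t)$, $\sum_i\Theta_i(t)$, and $\sum_iz^i(t)$. Feed use, production, total volume, and the discharge of each species in each period are linear functions of the totals.

**Theorem 4.** Suppose that Assumption 1 holds and $n\ge\tau$. The solutions of (11) have the same set of totals as the solutions of the convex system
$$z_l(t)=z_{l+1}(t-1)+(\tilde U_l(t),\tilde\Theta_l(t))\in\mathcal K,\quad\tilde U_l(t)\ge0,\quad0\le\tilde\Theta_l(t)\le\Delta R(z_l(t)),\tag{12}$$
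where $1\le l,t\le\tau$ and $z_l(0)=z_{\tau+1}(\cdot)=0$.

If the reactions are noncompetitive, each solution of (12) can be replaced by one in which $\tilde\Theta_l(t)=\Delta R(z_l(t))$ throughout. The feeds and volumes are unchanged, and the cumulative conversions are at least as large at every time.

*Proof.* System (12) is (11) with fixed transfers, each tank being emptied into the next. This gives one inclusion.

Conversely, take a solution of (11). Let $w_i(t,l)$ be the fraction of $z^i(t)$ whose last period in the system is $t+l-1$. That is, $w_i(\tau,1)=1$, $w_i(\tau,l)=0$ for $l>1$, and for $t<\tau$,
$$w_i(t,1)=1-\sum_jP_{ij}(t+1),\qquad w_i(t,l+1)=\sum_jP_{ij}(t+1)\,w_j(t+1,l).$$
These weights are nonnegative, vanish for $l>\tau-t+1$, and sum to one over $l$. Set
$$\big(z_l(t),\tilde U_l(t),\tilde\Theta_l(t)\big)=\sum_iw_i(t,l)\big(z^i(t),U_i(t),\Theta_i(t)\big).$$
The totals are unchanged. Multiplying (11) by $w_i(t,l)$ and summing over $i$ gives the balance in (12). The growth constraint follows from (2).

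For the last claim, apply Lemma 3 forward in time along each diagonal on which $t+l$ is constant. The cumulative conversion at a given time is the sum over diagonals of the latest value of $\xi$ on each. ∎

For the rates of Section 4.1, optimizing (11) with a linear objective and linear constraints on the totals is thus exactly an SOCP with at most $p\tau^2$ cones. This includes time-varying influents and limits on discharge and total volume. It does not include limits on individual tanks or pipes.

### 5.2. Two types of tank

Now suppose that the designer chooses one of two kinetics for each tank in $\mathcal P$, as with aerated and unaerated basins.

**Theorem 5.** Unless P = NP, no algorithm approximates the value of the two-type problem within a factor $1-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. This holds for one feed and noncompetitive first-order reactions.

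*Proof.* Given $J$ nonempty strings over a two-letter alphabet, of total length $\ell$, it is NP-complete to decide whether they have a common supersequence of length at most $B\le\ell$ [18]. Identify the letters with the tank types, and let $\delta=1/(8B+8)$ and $M=\ell J/\delta^3$.

For each string, make a chain of consecutive first-order reactions, with $M$ reactions per letter. Each has rate constant $M$ in tanks of that letter's type and zero in the others. The feed contains the first species of each chain at unit concentration. Let $\bar Q=1$ and $\bar V=B+1/4$. The objective is the total conversion of the last reactions of the chains.

The balances are linear in the concentrations and describe molecules that move through the tanks as a Markov chain, independently of their chemical state. If $q\le1$ is the feed used, the residence time $\Lambda$ satisfies $q\,\mathbb E\Lambda=\mathbf 1^\top VA^{-1}Q^{\rm in}\le\bar V$. The objective is $q$ times the expected number of chains completed along a random path.

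Completing a letter requires an exposure to its tank type that is gamma distributed, with mean one and variance $1/M$. Let $\mathcal A$ be the event that all $\ell$ required exposures lie in $(1-\delta,1+\delta)$. By Chebyshev's inequality, $\mathcal A$ fails with probability at most $\delta/J$.

Suppose that there is a supersequence of length at most $B$. Take $q=1$, and replace each of its letters by a series of equal tanks of that type with total volume $1+\delta$. This uses volume at most $\bar V$. As the number of tanks grows, the time spent in each block tends to $1+\delta$ in probability. On $\mathcal A$ this completes every chain, so the value is at least $J-\delta$.

Suppose that there is none. Along a path, write down a letter whenever the cumulative exposure to its type reaches a positive multiple of $1-\delta$. If $\mathcal A$ holds and all chains are completed, the resulting word is a common supersequence. Its length is at most $\Lambda/(1-\delta)$, so $\Lambda\ge(B+1)(1-\delta)=B+7/8$. By Markov's inequality, the objective is at most
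$$J-1+\frac\delta J+\frac{B+1/4}{B+7/8}\le J-4\delta .$$
The instance has polynomial size, and $\varepsilon=\delta/J$ distinguishes the two cases. ∎

## 6. Examples

Table 1 lists some models to which the results apply. The first two are examples from [2], here with identical kinetics in all tanks.

| Model | Kinetics | Theorems | Problem solved by SOCP |
|---|---|---|---|
| Two-step anaerobic digestion | Contois in both steps | 1, 2, 4 | Unrelaxed |
| Carbon removal and nitrogen chain | Monod, constant biomass | 1, 2, 4 | Unrelaxed |
| Branched enzyme pathway without cycles | Michaelis–Menten, one substrate per reaction | 1, 4 | Relaxed, which is physical if doses can be lowered |
| Gradostat with mortality | Monod, variable biomass | 3 | Unrelaxed |

*Table 1: Models covered.*

The next example shows that concavity in Theorem 1 cannot be weakened to quasiconcavity. There is a substrate $S$, two biomasses $X_1$ and $X_2$, and an inert species $I$. Two sterile feeds have unit flow and $S=1$. The first has $I=1$ and the second has $I=0$. The reactions are
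$$S\to X_2\ \text{ at rate }SX_1(I-\tfrac12)^+,\qquad S\to X_1\ \text{ at rate }SX_2(\tfrac12-I)^+ .$$
Both rates are quasiconcave.

No network without directed cycles converts anything, even when relaxed. To see this, consider a most upstream tank in which a reaction runs. That reaction needs a biomass that only the other reaction makes, and the two cannot run at the same value of $I$.

On the other hand, take two tanks of volume 36. Give each one feed and unit outflow, and join them by unit flows in both directions. Then $I=(2/3,1/3)$, and there is a steady state with
$$S=(\tfrac12,\tfrac12),\qquad X_1=(\tfrac16,\tfrac13),\qquad X_2=(\tfrac13,\tfrac16).$$
Each tank converts $1/2$. Recirculation is therefore essential here.

## 7. Conclusions

When tanks share the same kinetics and piping is free, variable flows need not make bioreactor design nonconvex. For concave rates without futile cycles, one convex program of polynomial size approximates all relaxed networks, and the relaxation is lossless for noncompetitive reactions. A change of clock gives a similar result for Monod growth with mortality. In the multi-period model with enough tanks, the convexification is exact.

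The constants in Theorems 1 and 3 are worst-case bounds, and we have not tested how many tanks are needed in practice. We have also not addressed the stability of the steady states or the cost of pipes. Several biomasses with Monod growth, and competitive reactions whose rates cannot be lowered, remain open.
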